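# Coalitions in Routing Games with Restricted Access: The Limits of Worst-Case Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocq and Orda showed that users with additive costs who share a set of parallel links can route so that no coalition pays more than its maximin cost. We study how much of this guarantee survives when users have access to different parts of the network. Call an agreement *$\rho$-stable* if no coalition pays more than $\rho$ times its maximin cost.

For affine link costs, the best factor that can be guaranteed is exactly $4/3$, with or without side payments. The lower bound holds on identical linear parallel links, where selfish routing is optimal. For regular games on such links with $k$ links per user, we determine the exact factor for every $k$; it is $(1+\sqrt2)/2$ for $k=2$. For polynomials of degree $d$ with nonnegative coefficients, the best factor without side payments is $\Omega(d/\log^2 d)$ and $O(d/\log d)$. For general convex costs, we construct three-user networks in which every agreement without side payments is blocked by a coalition that can guarantee each of its members an improvement by an arbitrarily large factor.

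## 1 Introduction

An agreement on how to share a network is credible only if no group of users is better off leaving it. Blocq and Orda [1] proposed a cautious form of this test for atomic splittable routing [2]. A departing coalition expects the remaining users to route against it, and so evaluates its departure by its *maximin* cost. For additive costs on parallel links, they proved that proportional sharing of the system optimum passes the test: no coalition pays more than its maximin cost. Their proof uses a monotonicity theorem of Wan [3].

That result concerns users who have the same links at their disposal and experience the same link costs. An example in [1] shows that proportional sharing can fail when the second assumption is dropped. It leaves open whether another agreement would succeed, and how large the failure can be. We keep the second assumption and drop the first. Each user may have its own source and destination or, in the simplest case, its own subset of the parallel links.

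The quantity we study is a multiplicative form of the *cost of stability* of Bachrach et al. [4]. The closest quantitative result on maximin routing is due to Chakrabarty, Karande and Sangwan [5]. On unrestricted affine parallel links, they bound a coalition's maximin cost from above by $4/3$ times its share of the optimum. Stability requires a bound in the opposite direction.

Such a bound follows from the price of anarchy argument of Correa, Schulz and Stier-Moses [6]. The Wardrop equilibrium is $4/3$-stable for affine costs, and $O(d/\log d)$-stable for polynomials of degree $d$ (Lemma 2.1). However, this equilibrium involves no cooperation, and the argument does not exploit the outsiders' ability to attack. One would expect a negotiated agreement to do much better. The classical tight instances for the price of anarchy [7, 8] are no evidence to the contrary, since they are parallel links and [1] gives the factor $1$ on them.

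### Our Contribution

We show that, in the worst case, negotiation improves on the Wardrop equilibrium's stability factor by little or nothing.

1. **Affine costs.** No factor below $4/3$ can be guaranteed, even with arbitrary side payments and on identical linear parallel links (Theorem 3.2). For regular games on such links with $k$ links per user, we find the exact factor for each $k$ (Theorem 3.1). The core as defined in [1] can be empty by a wide margin: every member of a coalition can gain a factor approaching $4/3$ over the system optimum (Theorem 3.3).

2. **Polynomial costs.** Without side payments, the factor is $\Omega(d/\log^2 d)$, within a logarithmic factor of the upper bound. With arbitrary side payments it is $\Omega((d/\log d)^{1/4})$, already on four links (Theorem 4.1).

3. **Convex costs.** We consider the weaker requirement of the $\alpha$-core [9], without side payments. Here a coalition must commit to its routing first and must benefit every member. In general networks, no approximation of this core can be guaranteed for three users, whereas it is nonempty for two (Theorem 4.2). Scarf's existence theorem [10] requires quasi-concave payoffs, and its conclusion thus fails for routing by an unbounded factor.

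Several ingredients are classical. Coalitions that unload their burden on outsiders appear in the garbage game of Shapley and Shubik [11]. Averaging over a symmetric family of coalitions is a standard way to bound the cost of stability, as in [4]. The three-user network implements the cyclic preferences of the roommates problem [12].

The main new ingredient is the access structure of Section 3.2. In it, many overlapping coalitions each have almost as much private capacity as demand. Each can also spread traffic so thinly over the other links that no attack on that traffic is effective.

## 2 Model and Stability Notions

### 2.1 Model

A finite set $\mathcal N$ of users shares a directed network with link set $E$. User $i$ splits a demand $r^i>0$ among the paths from its own source to its own destination. Let $f^i_e$ be its flow on link $e$. For $S\subseteq\mathcal N$, write $f^S_e=\sum_{i\in S}f^i_e$ and $r^S=\sum_{i\in S}r^i$, and put $f_e=f_e^{\mathcal N}$ and $R=r^{\mathcal N}$.

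Link $e$ has a cost per unit of flow $T_e:[0,\infty)\to[0,\infty)$, which is continuous, nondecreasing and convex. Polynomial cost functions, including affine ones, have nonnegative coefficients. At a flow profile $\mathbf f$, the costs are
$$J^i(\mathbf f)=\sum_{e\in E}f^i_eT_e(f_e),\qquad J^S(\mathbf f)=\sum_{i\in S}J^i(\mathbf f).$$
The minimum of $J^{\mathcal N}$ is denoted by $J^*_{sys}$.

In a *load balancing game* there are $L$ parallel links, and each user may use only a given subset of them. This is a special case of the model: join a private source for each user to its links by arcs of zero cost. The restrictions also bind users who act maliciously.

### 2.2 Coalitional game

The *maximin cost* of a nonempty coalition $S$ is
$$\hat J^S=\max_{\mathbf f^{\mathcal N\setminus S}}\ \min_{\mathbf f^S}\ J^S(\mathbf f).$$
A *maximin flow profile* of $S$ consists of a maximizing strategy of the outsiders and a best response of $S$ to it.

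**Definition 2.1.** A *cost allocation* is a real vector $(u^i)_{i\in\mathcal N}$ with $\sum_i u^i\ge J^*_{sys}$. It is *feasible* if $u^i=J^i(\mathbf f)$ for some flow profile $\mathbf f$ and all $i$. It is *$\rho$-stable* if
$$\sum_{i\in S}u^i\le\rho\,\hat J^S\qquad\text{for every nonempty }S\subseteq\mathcal N.$$

Feasible allocations are the agreements without side payments. General allocations cover every combination of routing, lotteries and transfers among the users. The *Proportional Cost Allocation* (PCA) is $u^i=r^iJ^*_{sys}/R$.

The *core* of [1] consists of the system-optimal cost vectors for which no coalition has a maximin flow profile that is strictly cheaper for all its members. The PCA is placed in this core in [1] by showing that it is $1$-stable. The same comparison of $J^S$ with $\hat J^S$ defines the excess that underlies the nucleolus of [1].

### 2.3 Nonatomic users

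A *Wardrop equilibrium* is a flow profile in which every user sends flow only on its cheapest paths. One always exists [13]. Define
$$\beta_d=\max_{0\le\theta\le1}\theta(1-\theta^d)=d\,(d+1)^{-(d+1)/d},\qquad \alpha_d=\frac1{1-\beta_d}.$$
Then $\alpha_1=4/3$ and $\alpha_d=(1+o(1))\,d/\ln d$. These are the nonatomic price of anarchy bounds of [7, 8]. The following benchmark is a direct adaptation of the argument in [6].

**Lemma 2.1.** *If all link costs are polynomials of degree at most $d$, then the cost vector of any Wardrop equilibrium $\mathbf w$ is $\alpha_d$-stable.*

*Proof.* Fix $S$, let the outsiders route as in $\mathbf w$, and let $x_e$ be the link flows of a best response of $S$. We claim that on every link
$$x_e\bigl[T_e(w_e)-T_e(w_e-w^S_e+x_e)\bigr]\le\beta_d\,w^S_eT_e(w_e).\tag{1}$$
If $x_e\ge w_e^S$, the left side is nonpositive. Otherwise put $\theta=x_e/w^S_e<1$. Then $w_e-w_e^S+x_e\ge\theta w_e$ and $T_e(\theta w_e)\ge\theta^dT_e(w_e)$, which gives (1).

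Since $\mathbf w$ uses only cheapest paths, (1) yields
$$J^S(\mathbf w)\le\sum_e x_eT_e(w_e)\le\sum_e x_eT_e(w_e-w_e^S+x_e)+\beta_dJ^S(\mathbf w).$$
The last sum is at most $\hat J^S$, so $(1-\beta_d)J^S(\mathbf w)\le\hat J^S$. ∎

## 3 Affine Routing Games

### 3.1 Maximin costs in regular games

**Definition 3.1.** For $k\ge2$, a load balancing game is *$k$-regular* if $T_l(x)=x$ on every link, all demands are equal, each user has access to exactly $k$ links, and all links are accessible to the same number of users.

Scaling the demands multiplies all costs by a common factor, so we normalize $R=L$. If every user splits its demand evenly among its links, every link carries load $1$. This load vector is the unique minimizer of $\sum_l f_l^2$ subject to $\sum_l f_l=L$. Hence $J^*_{sys}=L$, and the only system-optimal cost vector is the PCA, $u^i=r^i$. The even split is also a Wardrop equilibrium.

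Put
$$\sigma=\sqrt{1-1/k},\qquad s=\frac1{1+\sigma},\qquad \rho_k=\frac{(1+\sigma)^2}{1+2\sigma}.$$
Then $\rho_2=(1+\sqrt2)/2$, and $\rho_k$ increases to $4/3$. From $1/k=1-\sigma^2$ we obtain
$$\frac{s^2}{k}=2s-1,\qquad k(1-\sigma)=s,\qquad \frac1{\rho_k}=2s-s^2=\frac{(1-s)^2}{\sigma}+s.\tag{2}$$

**Lemma 3.1.** *In a $k$-regular game, $\hat J^S\ge r^S/\rho_k$ for every coalition $S$.*

*Proof.* Let the outsiders split evenly. Let $Y_l\in[0,1]$ be the flow that $S$ would send on link $l$ by splitting evenly, so that the outsiders send $1-Y_l$ there. The members with access to $l$ have total demand $kY_l$. Hence any strategy of $S$ has link flows $X_l\le kY_l$.

Expanding and using $s^2/k=2s-1$, we get
$$X_l(X_l+1-Y_l)-(2sX_l-s^2Y_l)=(X_l-sY_l)^2+s^2(1-Y_l)\Bigl(Y_l-\frac{X_l}k\Bigr)\ge0.$$
Sum over $l$. Since $\sum_lX_l=\sum_lY_l=r^S$, the cost of $S$ is at least $(2s-s^2)r^S=r^S/\rho_k$. ∎

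### 3.2 Worst-case coalitions

A small game illustrates the source of instability.

**Example 3.1.** Take three links with $T_l(x)=x$, and one user of demand $1$ for each pair of links. The two users with access to link $1$ have it to themselves. Let them send a total of $5/6$ on it and $7/12$ on each other link. Whatever the third user does, they pay
$$\Bigl(\frac56\Bigr)^2+\frac7{12}\Bigl(\frac76+1\Bigr)=\frac{47}{24}<2.$$
By symmetry, every pair can do the same. Since $J^*_{sys}=3$, every allocation charges some pair at least $2$.

We now amplify this effect. Let $n,m,\ell$ be positive integers with $k\ell\le m+\ell\le n$, and write $[n]=\{1,\dots,n\}$. The game $\Gamma(n,m,\ell,k)$ is defined as follows.

- The links are the $m$-element subsets of $[n]$, each with cost function $T(x)=x$.
- There is one user for each pair $(B,\Pi)$, where $B\subseteq[n]$ has $m+\ell$ elements and $\Pi$ is an unordered family of $k$ disjoint $\ell$-element subsets of $B$, called *blocks*.
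- User $(B,\Pi)$ has access to the $k$ links $B\setminus P$ with $P\in\Pi$.
- All demands are equal, and they sum to $L=\binom nm$.

The permutations of $[n]$ are symmetries of the game and act transitively on the links. Hence the game is $k$-regular.

For $a\in[n]$, let $S_a$ be the coalition of all users $(B,\Pi)$ with $a\in B$. Each user belongs to exactly $m+\ell$ of these $n$ coalitions. By symmetry,
$$r^{S_a}=\frac{(m+\ell)L}{n}.\tag{3}$$

**Lemma 3.2.** *Let $q=\ell/(m+\ell)$ and $0\le\gamma\le kq$. The coalition $S_a$ has a strategy whose cost, against every strategy of the outsiders, is at most*
$$r^{S_a}\left[\frac{(1-\gamma)^2}{1-q}+\gamma\,\frac n{n-m}\right].$$

*Proof.* Call a link *inner* if it contains $a$, and *outer* otherwise. There are $mL/n$ inner links and $(n-m)L/n$ outer links. Every link of a user $(B,\Pi)$ is a subset of $B$, so no outsider has access to an inner link.

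For each user, a fraction $kq$ of the elements of $B$ lie in blocks. By symmetry, a fraction $kq$ of the members of $S_a$ therefore have $a$ in one of their blocks. Each such member has exactly one outer link. Let it send a fraction $\gamma/(kq)$ of its demand there, and split the rest evenly among its $k-1$ inner links. The other members have only inner links; let them split evenly.

This strategy sends $\gamma r^{S_a}$ on outer links and $(1-\gamma)r^{S_a}$ on inner links. It is invariant under the permutations that fix $a$. These act transitively on the inner links, and also on the outer links.

By (3), each inner link thus has load
$$\frac{(1-\gamma)r^{S_a}}{mL/n}=\frac{1-\gamma}{1-q}.$$
The coalition pays $r^{S_a}(1-\gamma)^2/(1-q)$ on the inner links.

On each outer link the coalition sends the same amount, namely $\gamma r^{S_a}n/((n-m)L)$. Its cost on the outer links is this amount times the sum of their loads. However the outsiders route, that sum is at most the total demand $L$. Adding the two costs proves the lemma. ∎

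The coalition under-uses its private links and exports the remaining traffic. Since the exported traffic is spread evenly, the outsiders cannot raise its cost by concentrating their own.

### 3.3 The core

**Theorem 3.1.** *Let $k\ge2$.*

1. *In every $k$-regular game, the PCA is feasible and $\rho_k$-stable.*
2. *For every $\rho<\rho_k$, some $k$-regular game has no $\rho$-stable cost allocation, even with side payments.*

*Proof.* The first part follows from Lemma 3.1, since the PCA charges each coalition $r^S$.

For the second part, let $u$ be any cost allocation of $\Gamma(n,m,\ell,k)$. Then
$$\sum_{a\in[n]}\sum_{i\in S_a}u^i=(m+\ell)\sum_{i}u^i\ge(m+\ell)L.$$
By (3), some coalition $S_a$ is charged at least $r^{S_a}$. Lemma 3.2 with $\gamma=kq$ gives
$$\frac{\hat J^{S_a}}{r^{S_a}}\le\frac{(1-kq)^2}{1-q}+kq\,\frac n{n-m}.\tag{4}$$

Choose $m$ and $\ell$ so that $q$ is close to $1-\sigma$. The requirement $kq\le1$ is then met, because $k(1-\sigma)=s<1$. Next, choose $n$ much larger than $m+\ell$. By (2), the right side of (4) can be made arbitrarily close to $(1-s)^2/\sigma+s=1/\rho_k$. For suitable parameters, therefore, $S_a$ is charged more than $\rho\hat J^{S_a}$. ∎

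**Theorem 3.2.** *Every routing game with affine link costs has a feasible $4/3$-stable cost allocation. For every $\rho<4/3$, some load balancing game with $T_l(x)=x$ on all links has no $\rho$-stable cost allocation, even with side payments.*

*Proof.* Combine Lemma 2.1 for $d=1$ with Theorem 3.1(2) for large $k$. ∎

The constant is the price of anarchy of the affine class, yet the instances that force it have price of anarchy $1$. The strategy of Lemma 3.2 also does not depend on the attack. The lower bound therefore persists if the coalition must move first.

We next show that the gain can be shared by all members without transfers, as the core of [1] requires.

**Theorem 3.3.** *For every $\rho<4/3$ there is a regular game with a coalition $S$ and a maximin flow profile of $S$ at which every member pays less than $1/\rho$ times its system-optimal cost. In particular, the core of [1] can be empty.*

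*Proof.* Take $\ell=1$ and $k=m+1$, so that the users are simply the $(m+1)$-element subsets of $[n]$. Let $S=S_a$. Lemma 3.2 with $\gamma=1/2$ gives
$$\frac{\hat J^S}{r^S}\le\frac{m+1}{4m}+\frac n{2(n-m)}.$$
This is less than $1/\rho$ when $m$ and $n/m$ are large.

Let $\mathcal H$ be the group of permutations that fix $a$. The cost $J^S$ is affine in the outsiders' strategy, so its minimum over the strategies of $S$ is a concave function of that strategy. This function is $\mathcal H$-invariant. Averaging a maximizer over $\mathcal H$ therefore gives an invariant maximizer.

Against this maximizer, $J^S$ is a convex and invariant function of the strategy of $S$. Averaging again gives an invariant best response. Since $\mathcal H$ is transitive on $S$, all members pay the same at the resulting maximin flow profile. Member $i$ thus pays $r^i\hat J^S/r^S<r^i/\rho$, whereas it pays $r^i$ at every system optimum. ∎

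## 4 Convex Routing Games

### 4.1 Polynomial costs

With nonlinear costs, concentrated attacks become effective and the proof of Lemma 3.2 no longer applies. We use different games. A user of demand $1$ with access to only one link is called the *resident* of that link.

**Theorem 4.1.** *As $d\to\infty$, there are load balancing games with $T_l(x)=x^d$ on all links that have the following properties.*

1. *In a game with $O(\log d)$ links and users, every nonnegative $\rho$-stable allocation, and hence every feasible one, has*
$$\rho\ge\Bigl(\frac1e-o(1)\Bigr)\frac d{\ln^2d}.$$
2. *In a game with four links and sixteen users, every $\rho$-stable allocation, even with arbitrary side payments, has*
$$\rho\ge\Bigl(\frac23-o(1)\Bigr)\Bigl(\frac d{\ln d}\Bigr)^{1/4}.$$

*Proof.* **(1)** Let $L=\lceil\ln d\rceil+1$ and $g=d^{1/d}-1$. Each link $l$ has a resident, called user $l$. A further user $0$ has demand $Lg$ and access to all links. By convexity, equal loads are optimal, so
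$$J^*_{sys}=L(1+g)^{d+1}\ge Ld.$$
If $u^0\ge0$, then $\sum_{l=1}^L(u^0+u^l)\ge J^*_{sys}$. Hence $u^0+u^l\ge d$ for some $l$.

The users outside $\{0,l\}$ have no choice of route. Let user $0$ split evenly among the links other than $l$. Since $g/(1+g)\le\ln(1+g)=(\ln d)/d$, the cost per unit of flow on those links is
$$\Bigl(1+g+\frac g{L-1}\Bigr)^d\le(1+g)^d\exp\Bigl(\frac{\ln d}{L-1}\Bigr)\le ed.$$
As $gd=(1+o(1))\ln d$, we obtain
$$\hat J^{\{0,l\}}\le1+Lg\cdot ed=(e+o(1))\ln^2d,$$
which proves the first part.

**(2)** Let $t=\frac14\ln(d/\ln d)$ and $g=t/d$. The users form four groups $U_1,\dots,U_4$. Group $U_j$ contains the resident of link $j$. For each of the three pairs of links that avoid $j$, it also contains a user of demand $g$ with access to that pair. Each pair of links thus has two such users, whom we call *twins*.

Equal loads are attainable, so $J^*_{sys}=4(1+3g)^{d+1}$. Each user lies in three of the four coalitions $S_j=\mathcal N\setminus U_j$. Hence some $S_j$ is charged at least $3(1+3g)^{d+1}$.

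Given any strategy of $U_j$, the coalition $S_j$ responds as follows. Its six members with access to link $j$ send everything there. Each of its three other non-residents has its twin in $U_j$. It routes so that the two twins together send exactly $g$ on each of their two links. Link $j$ then has load $1+6g$, and each other link has load $1+2g$. Therefore
$$\hat J^{S_j}\le(3+3g)(1+2g)^d+6g(1+6g)^d.$$

Since $dg^2\to0$, we have $(1+cg)^d=(1+o(1))e^{ct}$ for every fixed $c$. Consequently,
$$\rho\ge(1-o(1))\,\frac{e^t}{1+2ge^{4t}}.$$
Finally, $e^t=(d/\ln d)^{1/4}$ and $2ge^{4t}=2t/\ln d\le1/2$. ∎

By the first part and Lemma 2.1, no rule without side payments improves on the worst-case factor of the Wardrop equilibrium by more than $O(\log d)$.

### 4.2 The core with three users

In Theorem 4.1, a coalition reduces its total cost, possibly at the expense of some members. We now forbid this, and also require the coalition to move first.

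**Definition 4.1.** A coalition $S$ *$\rho$-blocks* a cost vector $u$ if it has a strategy $\mathbf x^S$ such that
$$\rho\,J^i(\mathbf x^S,\mathbf y)<u^i$$
for every $i\in S$ and every strategy $\mathbf y$ of the outsiders.

The feasible cost vectors that no coalition $1$-blocks form the $\alpha$-core [9]. The following theorem is proved in Appendix A.

**Theorem 4.2.** *For every $\rho\ge1$ there is a three-user game on an acyclic network, with strictly increasing, convex and continuously differentiable link costs, in which every feasible cost vector is $\rho$-blocked. So is the expected cost vector of every lottery over flow profiles. In contrast, every two-user game has a nonempty $\alpha$-core.*

The link costs in this theorem meet the assumptions made in [1]. The users, however, have different sources and destinations and very different demands.

## 5 Conclusions

The exact stability proved in [1] depends on all users having access to the same links. Without this assumption, the best guarantee for affine costs is exactly $4/3$, and neither side payments nor identical links improve it. The guarantee deteriorates polynomially with the degree of the costs. For general convex costs, no approximate $\alpha$-core need exist once there are three users.

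Some of our bounds are not tight. For degree $d$, a factor of $\log d$ separates the bounds without side payments. With side payments, we know only that the answer lies between $\Omega((d/\log d)^{1/4})$ and $O(d/\log d)$. We also do not know whether $\rho_k$ remains an upper bound for non-regular affine games with at most $k$ paths per user.

## Appendix A: Proof of Theorem 4.2

We first use piecewise linear costs, and smooth them at the end. Fix $K\ge2$ and let
$$r^1=K^{12},\qquad r^2=K^3,\qquad r^3=1.$$
Write $(x)_+=\max(x,0)$. The network has seven main links with pairwise distinct endpoints.

| Link | Cost per unit of flow |
|---|---|
| $H$ | $K$ |
| $B$ | $(x-K^3)_+$ |
| $A$ | $K^{-3}(x-K^{12}-K^3)_+$ |
| $M$ | $(x-K^{12}+K^3)_+$ |
| $C$ | $x$ |
| $D$ | $K^2x$ |
| $Q$ | $K+K^2(x-1)_+$ |

Arcs of zero cost lead from the head of one main link to the tail of another, as follows:
$$H\to A,\qquad B\to A,C,\qquad A\to M,C,D,Q,\qquad D\to Q.$$
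These arcs respect the order of the table, so the network is acyclic. Further arcs of zero cost attach a private source and destination for each user. The last column below lists all resulting paths.

| User | Enters at | Leaves after | Paths |
|---|---|---|---|
| 1 | $A$ | $M,C,D$ | $AM$, $AC$, $AD$ |
| 2 | $B,D$ | $A,Q$ | $BA$, $BAQ$, $BADQ$, $DQ$ |
| 3 | $B,H$ | $C,Q$ | $BC$; or $BA$ or $HA$ followed by $C$, $Q$ or $DQ$ |

**Lemma A.1.** *The following coalitions can guarantee the stated costs against every strategy of the outsiders.*

| Coalition | Guarantee |
|---|---|
| $\{1\}$ | $J^1\le2K^9$ |
| $\{1,2\}$ | $J^1\le2K^6$, $J^2\le4K^2$ |
| $\{1,3\}$ | $J^1\le2K^8$, $J^3\le2$ |
| $\{2,3\}$ | $J^2\le1$, $J^3\le3K$ |

*Proof.* Only user 1 can use $M$, so $T_M=0$ whenever it sends $K^3$ units elsewhere.

*Coalition $\{1\}$.* User 1 sends $K^3$ on $AC$ and the rest on $AM$. Then $T_A\le K^{-3}$ and $T_C\le K^3+1$. Hence $J^1\le K^9+K^3(K^3+1)\le2K^9$.

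*Coalition $\{1,2\}$.* User 1 routes as above. User 2 sends one unit on $DQ$ and the rest on $BA$. User 3 adds at most one unit to any link, so $T_A=T_B=0$ and $f_D,f_Q\le2$. Hence $J^1\le K^3(K^3+1)\le2K^6$ and $J^2\le2K^2+K+K^2\le4K^2$.

*Coalition $\{1,3\}$.* User 1 sends $K^3$ on $AD$ and the rest on $AM$. User 3 uses $BC$. Then $T_A=0$, $f_D\le2K^3$, $T_B\le1$ and $T_C=1$. Hence $J^1\le2K^8$ and $J^3\le2$.

*Coalition $\{2,3\}$.* User 2 uses $BA$ and user 3 uses $HAQ$. Whatever user 1 does, $T_B=0$, $T_A=K^{-3}$ and $T_Q=K$. Hence $J^2=1$ and $J^3\le3K$. ∎

**Lemma A.2.** *At every flow profile, at least one of the following holds:*

- *(a) $J^1\ge K^{10}$;*
- *(b) $J^1\ge K^8/16$ and $J^2\ge K^3/8$;*
- *(c) $J^1\ge K^9/4$ and $J^3\ge K/2$;*
- *(d) $J^2\ge K/8$ and $J^3\ge K^2/8$.*

*Proof.* Let $z$ be the flow of user 2 on the path $DQ$. Let $y_A$ and $y_B$ be the flows of user 3 on the links $A$ and $B$. The list of paths shows that
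$$y_A+y_B\ge1,\qquad f_A=K^{12}+K^3+y_A-z,\qquad f_B=K^3+y_B-z.$$
All the flow of user 1 crosses $A$, so
$$y_A-z\ge\tfrac14\ \Longrightarrow\ J^1\ge K^9/4.\tag{5}$$
If $y_B-z\ge1/4$, then $z<1$, and user 2 sends $K^3-z\ge K^3/2$ on $B$. Thus
$$y_B-z\ge\tfrac14\ \Longrightarrow\ J^2\ge K^3/8.\tag{6}$$

Suppose that user 1 sends less than $K^3/2$ on $C$ and $D$ together. Then it sends at least $K^{12}/2$ on $M$, where $T_M\ge K^3/2$. This gives $J^1\ge K^{15}/4$, so (a) holds. Otherwise one of the following two cases applies.

*Case 1: user 1 sends at least $K^3/4$ on $D$.* Then $T_D\ge K^5/4$ and $J^1\ge K^8/16$.

- If $z\ge1/4$, then $J^2\ge K^5/16\ge K^3/8$, and (b) holds.
- If $z<1/4$ and $y_B\ge1/2$, then (b) follows from (6).
- If $z<1/4$ and $y_B<1/2$, then user 3 sends more than $1/2$ through $H$ and $A$. Hence $J^3\ge K/2$, and (c) follows from (5).

*Case 2: user 1 sends at least $K^3/4$ on $C$.* Then $T_C\ge K^3/4\ge K$. Every path of user 3 ends with $C$ or $Q$, so $J^3\ge K$. If $y_A-z\ge1/4$, then (c) follows from (5). We therefore assume $y_A<z+1/4$ and prove (d).

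Consider user 2. If $z\ge1/8$, it pays at least $K/8$ on $Q$. If $z<1/8$, then $y_A<3/8$ and $y_B>5/8$, so (6) gives $J^2\ge K^3/8\ge K/8$.

Consider user 3. If it sends at least $1/4$ on $C$, then $J^3\ge K^3/16\ge K^2/8$. Otherwise it sends more than $3/4$ on $Q$, and all of this flow crosses $A$. Then $y_A>3/4$, so $z>1/2$ and $f_Q>5/4$. It follows that $J^3\ge\frac34\cdot\frac{K^2}4\ge K^2/8$. ∎

*Proof of Theorem 4.2.* The alternatives (a)–(d) correspond, in order, to the four coalitions of Lemma A.1. In each alternative, every member of the corresponding coalition pays at least $K/32$ times its guarantee.

To smooth the costs, replace each term $(v)_+$ by $\frac12\bigl(v+\sqrt{v^2+\eta}\bigr)$, and add $\eta x$ to the cost of every arc. The new functions are strictly increasing, convex and continuously differentiable. They are at least the old ones, so Lemma A.2 remains valid. They also converge uniformly to the old ones on $[0,R]$ as $\eta\to0$. Every guarantee in Lemma A.1 is at least $1$, so for small $\eta$ each guarantee at most doubles. The factor $K/32$ becomes $K/64$.

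Under any lottery over flow profiles, one of the four alternatives has probability at least $1/4$. Costs are nonnegative, so every member of the corresponding coalition has expected cost at least $K/256$ times its guarantee. Choosing $K>256\rho$ proves the claims for three users.

With two users, the strategy sets are compact and convex, and each cost is continuous and convex in the user's own flow. A Nash equilibrium therefore exists [14]. At this equilibrium each user pays at most its maximin cost, which is at most any cost it can guarantee by moving first. Among the profiles at which neither user pays more than at the equilibrium, choose one of minimum total cost. Neither user can $1$-block it alone. By minimality, the two cannot $1$-block it together. ∎
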